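# Change-Point Consistency of Dynamic Functional Subspace Learning via a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic functional subspace learning (Zhang et al. 2018) regresses each channel of a multivariate functional sample on the others under a fused LASSO penalty. Its main theorem states that the estimated change points are consistent when their number is correct. This paper proves the theorem with one comparison of objective values, Chebyshev's inequality and a count. The proof covers every noise autocorrelation and needs weaker rate conditions. It also shows that, with probability tending to one, every true change point is found exactly, however many are estimated.

The "true coefficients" of the theorem can be read in two ways. For the regression coefficients, which the original argument requires, we prove the theorem in full. For the noise-free self-expression coefficients we show that it is false as stated, but true outside finitely many noise levels when the change points are identifiable. A second comparison gives the companion result on subspace detection.

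# 1 Introduction

Multivariate functional data record several curves from one system, and the relations among the curves may switch during the recording. In the gesture experiment of Zhang et al. (2018), for example, joints that move together in one gesture separate in the next. To locate such switches, those authors introduced *dynamic functional subspace learning* (DFSL). It fits a time-varying regression of each curve on the others and reports the times at which the fitted coefficients jump. Their Theorem 2, which we call the *consistency theorem*, concerns these times. Their Theorem 3, the *subspace theorem*, builds on it and concerns the support of the fit. All numbering refers to the arXiv version of April 2018.

The consistency theorem lets the number of repeated recordings grow, so every grid point receives a growing sample. The measurement noise makes the expected loss strongly convex, and the penalty is too small to move its minimizer far. The fit is therefore accurate on both sides of a true jump, and it must jump there too. If it has the right number of jumps, it has no others.

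Earlier work is discussed in Section 2. Section 3 gives the model and the theorems, Section 4 gives two counterexamples, and Section 5 concludes. Proofs are in the Appendices, and the whole proof of the consistency theorem is in Appendix 1.

# 2 Literature Review

One approach to fused LASSO change points works through the optimality conditions. Harchaoui and Lévy-Leduc (2010) developed it for a piecewise constant mean, and Kolar and Xing (2012) extended it to networks. Zhang et al. (2018) follow these papers. They separate a well-localized event from its complement, split each into three parts, and use eigenvalue and noise bounds that hold uniformly over time windows. Their argument is written for white noise. We know of no other proof of their theorem.

A second approach derives detection from estimation. Lin et al. (2016, Theorem 8) showed that any estimator with small $l_2$ error has a jump near each true jump. This is the closest earlier idea, and we use it. Wang et al. (2021) applied it in regression, and Do et al. (2026) combined a similar step with a count of the change points in a different model. The approach needs an error rate as input, which is the hard part in Lin et al. (2016). In fixed dimension, however, consistency under a small penalty is classical (Knight and Fu 2000; see Tibshirani et al. 2005 for the fused LASSO). For panel data, Qian and Su (2016) recovered common breaks with an adaptive group penalty.

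Noise in the regressors is known to bias self-expressive regression (Soltanolkotabi et al. 2014). For a method related to DFSL, Xu et al. (2020, Theorem 1) identified the shrunken limit of the static estimator and proved a subspace detection property.

This paper makes two contributions. First, it shows that for DFSL the second approach needs only the standard basic inequality of penalized least squares and the two grid points beside each jump. No subgradients, windows, case distinctions or exponential tail bounds are needed. Second, it determines how the bias affects the statement of the theorem. None of the results cited above is used in our proofs.

# 3 Dynamic Functional Subspace Learning

Section 3.1 recalls the estimator and the claim, Section 3.2 examines what is being estimated, and Section 3.3 states the results.

## 3.1 Estimating Change Points via Fused LASSO

We observe $Y_{ir}(k)=X_{ir}(k)+\epsilon_{ir}(k)$ for samples $i=1,\dots,N$, channels $r=1,\dots,p$ and grid points $k=1,\dots,n$. The change points $T=\{\tau_1<\dots<\tau_{S-1}\}\subseteq\{2,\dots,n\}$ cut the grid into $S$ segments. On each segment the channels are grouped by the subspace that contains their signals. Theorem 1 uses only the following part of the model of Zhang et al. (2018).

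**Assumption (M).** *The samples are independent and identically distributed, with $\|X_{ir}\|_2=1$. The noise vectors $\epsilon_{ir}\sim\mathcal N(0,\sigma^2\Gamma_r/n)$ are independent of each other and of the signals. Here $\sigma>0$ and each $\Gamma_r$ is a positive definite correlation matrix. The quantities $n,p,\sigma,\Gamma_r$ are fixed as $N\to\infty$.*

Unless stated otherwise, the law of the signals may depend on $N$. Growing grids are treated in Remark 1.

Fix a channel $j$. A *path* is a vector $b=(b(1),\dots,b(n))$ with $b(k)=(b_r(k))_{r\ne j}$. Its residual $Z_i(b)\in\mathbb R^n$ has entries $Y_{ij}(k)-\sum_{r\ne j}Y_{ir}(k)b_r(k)$. The DFSL estimate $\hat b$ is any minimizer of $F=f+g$, where

$$
f(b)=\frac12\sum_{i=1}^N Z_i(b)'\Gamma_j^{-1}Z_i(b),\qquad
g(b)=\lambda_1\sum_{k=2}^n\|b(k)-b(k-1)\|_1+\lambda_2\|b\|_1. \tag{1}
$$

Write $J(b)=\{k\ge2:b(k)\ne b(k-1)\}$. The estimated change points $\hat\tau_1<\hat\tau_2<\cdots$ are the elements of $\hat T=J(\hat b)$, and $\hat S=|\hat T|+1$.

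The true path $\beta$ has $J(\beta)=T$, and its jumps have Euclidean norm at least $\xi_{\min}>0$. Zhang et al. assume their conditions (A1)–(A7) and two tuning conditions. The rates involved are

$$
\delta_N\downarrow0,\qquad \frac{N\delta_N\xi_{\min}^2}{\log N}\to\infty,\qquad
\frac{\lambda_1}{N\delta_N\xi_{\min}}\to0,\qquad \frac{\lambda_2}{N\xi_{\min}}\to0. \tag{2}
$$

The consistency theorem asserts that, if $\hat S=S$, the change points are located to within $\delta_N$. Since $\hat S$ is random, we write this as

$$
P\Big(\hat S=S,\ \max_s|\hat\tau_s-\tau_s|>\delta_N\Big)\to0. \tag{3}
$$

This gives their display (9) when $P(\hat S=S)\to1$. It gives the version conditional on $\hat S=S$ whenever $P(\hat S=S)$ stays away from zero.

## 3.2 Identifying the True Coefficients

Zhang et al. describe $\beta$ both as a cross-correlation and as a self-expression coefficient. These descriptions lead to two readings.

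**(R) Regression reading.** The path $\beta$ equals the minimizer $b^*$ of the expected loss $R(b)=\mathrm E[Z_i(b)'\Gamma_j^{-1}Z_i(b)]$. For white noise, this says that the residual is uncorrelated with the regressors at each time.

**(E) Exact reading.** The path $\beta$ is *exact*, meaning that $X_{ij}(k)=\sum_{r\ne j}X_{ir}(k)\beta_r(k)$ almost surely for every $k$.

The original proof writes the residual as in (E), but its Lemma 7 treats the residual as uncorrelated with the regressors, which is (R). For white noise both cannot hold unless $\beta=0$, because (E) gives

$$
\mathrm E\big[Y_{ir}(k)\,Z_i(\beta)(k)\big]=-\sigma^2\beta_r(k)/n .
$$

Thus (R) is the reading to which the original argument applies. We treat both.

## 3.3 Theoretical Properties

Put $e_N=N^{-1/2}+(\lambda_1+\lambda_2)/N$. Since $\delta_N$ is bounded, (2) implies $e_N/\xi_{\min}\to0$.

**Theorem 1.** *Assume (M), (R) and $e_N/\xi_{\min}\to0$. Then $P(T\subseteq\hat T)\to1$. Consequently $P(\hat S=S,\ \hat T\ne T)\to0$, and (3) holds.*

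Appendix 1 contains the proof. Theorem 1 is the consistency theorem with weaker hypotheses and a stronger conclusion. It needs no condition on the spacing of the change points, and the factors $\delta_N$ and $\log N$ disappear from the rates. Since $p$ is fixed, it holds for all channels simultaneously.

Under (E), the data need not determine $T$. With three identical channels, for instance, a path may switch from $(1,0)$ to $(0,1)$ at any time and remain exact. For this reading we therefore add an identifiability condition.

**Assumption (I).** *Every exact path with at most $S-1$ jumps has jump set $T$.*

**Theorem 2.** *Assume (M), (E) and (I), with a signal law that does not depend on $N$ or $\sigma$. There is a finite set of noise levels such that, for every $\sigma>0$ outside it and all $\lambda_1+\lambda_2=o(N)$, we have $P(\hat S=S,\ \hat T\ne T)\to0$. In particular, (3) holds.*

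This is proved in Appendix 2. It covers all sufficiently small $\sigma$, and Section 4.1 shows that the exceptional set can be nonempty.

Finally, call $b_r(k)$ a *cross-subspace entry* if channels $r$ and $j$ belong to different subspaces at time $k$. The model of Zhang et al. takes different subspaces to be uncorrelated, which we state as follows.

**Assumption (U).** *If $k,k'$ lie in one segment and $r,r'$ belong to different subspaces on it, then $\mathrm E[X_{ir}(k)X_{ir'}(k')]=0$.*

**Theorem 3.** *Assume (M) and (U), and let $\Gamma_j$ be block diagonal along the segments. Suppose that $\lambda_1/\lambda_2\to0$, $\lambda_2/\sqrt N\to\infty$ and $\lambda_2=O(N)$. Then, with probability tending to one, all cross-subspace entries of $\hat b$ are zero.*

The proof is in Appendix 3. The tuning conditions follow from those of the subspace theorem, whose probability bound $1-c_1/p_l^2-c_2\exp(-\Delta_{\min}\omega^2/8)$ does not improve with $N$. Theorem 3 needs neither the affinity condition (A8) nor $\hat S=S$. Block diagonality includes white noise, the case treated in the original proof. The original statement allows any $\Gamma_j$, and Section 4.2 shows that it fails in that generality.

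# 4 Counterexamples

Both examples are verified in Appendix 4. They are not needed for the proofs of the theorems.

## 4.1 A Change Point Moved by the Noise

Take $p=3$, $n=6$, $T=\{3\}$, $\Gamma_r=I$ and $\sigma^2=16/27$. With $\gamma_1=1/3$ and $\gamma_2=2/3$, define unit vectors

$$
a_1^s=(1,0)',\qquad a_2^s=\big(\gamma_s,\sqrt{1-\gamma_s^2}\big)',\qquad a_3^s=\big(\gamma_s,-\sqrt{1-\gamma_s^2}\big)'.
$$

Let $Q_i^s$ be independent uniform rotations of the plane. Put $\alpha_{ir}^s=Q_i^sa_r^s$ and

$$
X_{ir}=\big(\tfrac23\alpha_{ir}^1,\ \tfrac23\alpha_{ir}^2,\ \tfrac13\alpha_{ir}^2\big)\in\mathbb R^6 .
$$

Each signal has norm one. On each segment the three signals are pairwise linearly independent and lie in one two-dimensional subspace. Their coefficients in an orthogonal basis are uniform on the unit circle.

At each time in segment $s$, the only almost sure linear relation, up to scale, is $X_{i2}+X_{i3}=2\gamma_sX_{i1}$. Every channel therefore has a unique exact path, which jumps only at $3$, and $\xi_{\min}=2/3$. Take $\delta_N=N^{-1/8}$, $\lambda_1=N^{3/4}$ and $\lambda_2=N^{1/2}$. Then (A1)–(A7), (2) and (I) all hold under reading (E).

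**Proposition 1.** *For channel $j=1$, we have $P(\hat T=\{5\})\to1$. Hence $P(\hat S=S)\to1$, but (3) fails.*

## 4.2 Leakage Between Segments

Let $q\ge2$ be a power of two, $n=2q$, $T=\{q+1\}$ and $\sigma=1/10$. Choose orthogonal vectors $\phi_1,\dots,\phi_q\in\{\pm n^{-1/2}\}^q$, and arrange $p=q^2$ channels in a square array. On the first segment, all channels in row $l$ share the signal $\pm\phi_l$. On the second, all channels in column $l$ do. The $2q$ signs are independent and fair. Take

$$
\Gamma_r=\begin{pmatrix}I&\rho I\\ \rho I&I\end{pmatrix},\qquad \delta_N=N^{-1/8},\qquad\lambda_1=N^{2/3},\qquad\lambda_2=N^{3/4}.
$$

Distinct subspaces are orthogonal, and every channel changes all its partners at $q+1$. The hypotheses of the subspace theorem hold with $\omega=1$. Its bound is then $1-c_1/q^2-c_2e^{-q/8}$, which is positive for large $q$.

**Proposition 2.** *For each $q$ and all sufficiently small $\rho\ge0$, we have $P(\hat T=T)\to1$. If also $\rho>0$, then $\hat b$ has a nonzero cross-subspace entry with probability tending to one.*

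# 5 Concluding remarks

The consistency theorem for DFSL follows from the fact that an accurate estimate cannot miss a jump. The path being estimated is the regression path $b^*$, and under that reading the theorem holds in full. Under the exact reading, shrinkage by the noise can erase a jump and create another. Like the original theorem, our results do not assert that $\hat S=S$ is likely. Conditions on the model and the tuning that guarantee it are a separate question.

# Appendices

Write $\Gamma_j^{-1/2}Z_i(b)=y_i-U_ib$, which defines the vector $y_i$ and the matrix $U_i$. Let $H=\mathrm E[U_i'U_i]$ and $h=\mathrm E[U_i'y_i]$, and let $\hat H,\hat h$ be the corresponding sample means. Then

$$
f(b)=N\big(\tfrac12b'\hat Hb-b'\hat h\big)+\text{constant}.
$$

## Appendix 1: Proof of Theorem 1

**Lemma 1.** *Under (M), the minimizer $b^*$ of $R$ is unique and bounded in $N$, and $\|\hat b-b^*\|_2=O_P(e_N)$.*

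*Proof.* The signals are bounded and the noise is Gaussian, so the entries of $U_i$ and $y_i$ have bounded fourth moments. Chebyshev's inequality gives

$$
\|\hat H-H\|_F+\|\hat h-h\|_2=O_P(N^{-1/2}). \tag{4}
$$

Since $\Gamma_j$ has trace $n$, we have $\Gamma_j^{-1}\succeq I/n$. The independence of the noise then gives, for every path $u$,

$$
u'Hu\ \ge\ \frac1n\sum_{k=1}^n\mathrm E\Big(\sum_{r\ne j}Y_{ir}(k)u_r(k)\Big)^2\ \ge\ \kappa\|u\|_2^2,\qquad \kappa=\frac{\sigma^2}{n^2}. \tag{5}
$$

Hence $b^*=H^{-1}h$ is unique and bounded. By (4), $\|\hat Hb^*-\hat h\|_2=O_P(N^{-1/2})$, and $\hat H\succeq\kappa I/2$ with probability tending to one.

Now take $u=\hat b-b^*$. The penalty $g$ is a seminorm with $g(u)\le(2\lambda_1+\lambda_2)\|u\|_1$, so

$$
0\ \ge\ F(\hat b)-F(b^*)\ \ge\ \frac N2u'\hat Hu+Nu'(\hat Hb^*-\hat h)-(2\lambda_1+\lambda_2)\|u\|_1. \tag{6}
$$

When $\hat H\succeq\kappa I/2$, the Cauchy–Schwarz inequality turns (6) into

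$$
\frac\kappa4\|u\|_2\le\|\hat Hb^*-\hat h\|_2+\sqrt{np}\,\frac{2\lambda_1+\lambda_2}{N}=O_P(e_N).\qquad\blacksquare
$$

*Proof of Theorem 1.* By (R) and Lemma 1, $\|\hat b-\beta\|_2<\xi_{\min}/2$ with probability tending to one. On this event, every $\tau\in T$ satisfies

$$
\|\hat b(\tau)-\hat b(\tau-1)\|_2\ge\xi_{\min}-2\|\hat b-\beta\|_2>0 .
$$

Thus $T\subseteq\hat T$. If $\hat S=S$, the two sets have the same size and are equal. $\blacksquare$

**Remark 1.** The original appendix takes $\Gamma_j=I$ and treats the eigenvalues of the design as constants. In that setting our proof also lets $n$ grow at any rate. Keep $p$ and $S$ bounded. In place of the normalization in (M), assume two uniform bounds at the times $k=\tau_s-1,\tau_s$: the observations have bounded fourth moments, and the second-moment matrix of the regressors has eigenvalues bounded away from zero.

Compare $\hat b$ with the path obtained by replacing only $\hat b(k)$ by $b^*(k)$. The loss is a sum over time, so (6) holds in dimension $p-1$ and gives $\|\hat b(k)-b^*(k)\|_2=O_P(e_N)$, uniformly in $n$. The proof of Theorem 1 uses only these times, of which there are at most $2(S-1)$. If the two bounds hold for $\sqrt n\,Y$ instead of $Y$, replace $\lambda_1,\lambda_2$ by $n\lambda_1,n\lambda_2$ in $e_N$.

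## Appendix 2: Proof of Theorem 2

Separating signal from noise and using (E), we obtain

$$
R(b)=(b-\beta)'A(b-\beta)+\sigma^2(1+b'Wb).
$$

Here $A\succeq0$ and $W$ do not depend on $\sigma$, and $W\succ0$ as in (5). The first term vanishes if and only if $b$ is exact.

The minimizer $b^*_\sigma=(A+\sigma^2W)^{-1}A\beta$ is a rational function of $\sigma$. Let $J_0$ be the set of $k$ for which $b^*_\sigma(k)-b^*_\sigma(k-1)$ is not identically zero. Then $J(b^*_\sigma)\subseteq J_0$ for all $\sigma>0$, with equality outside a finite set.

The inequality $R(b^*_\sigma)\le R(\beta)$ reads

$$
(b^*_\sigma-\beta)'A(b^*_\sigma-\beta)+\sigma^2\,b^{*\prime}_\sigma Wb^*_\sigma\le\sigma^2\beta'W\beta .
$$

So $b^*_\sigma$ is bounded, and any limit point $b^0$ as $\sigma\to0$ is exact. It also satisfies $J(b^0)\subseteq J_0$.

Fix $\sigma$ outside the finite set. By Lemma 1, $\hat b\to b^*_\sigma$ in probability, so $J(b^0)\subseteq J_0\subseteq\hat T$ with probability tending to one. If also $\hat S=S$, then $b^0$ has at most $S-1$ jumps, and (I) gives $T=J(b^0)\subseteq\hat T$. The sizes agree, so $\hat T=T$. $\blacksquare$

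## Appendix 3: Proof of Theorem 3

Write $\hat b=v+w$, where $w$ holds the cross-subspace entries and $v$ the rest. The entry of $Hv-h$ at a cross-subspace position $(r,k)$ is a linear combination of terms

$$
(\Gamma_j^{-1})_{kk'}\,\mathrm E[Y_{ir}(k)Y_{ir'}(k')],
$$

where $r'$ belongs to the subspace of $j$ at time $k'$, possibly with $r'=j$. If $k$ and $k'$ lie in different segments, the first factor is zero. Otherwise the second is zero, by (U) and the independence of the noise. Hence $w'(Hv-h)=0$.

By Lemma 1, $\|v\|_2\le\|\hat b\|_2=O_P(1)$. Convexity and (4) give

$$
f(v+w)-f(v)\ge Nw'\{(\hat H-H)v-(\hat h-h)\}\ge-O_P(\sqrt N)\,\|w\|_1 .
$$

Since $v$ and $w$ have disjoint supports, $g(v+w)-g(v)\ge(\lambda_2-2\lambda_1)\|w\|_1$. Therefore

$$
0\ge F(\hat b)-F(v)\ge\{\lambda_2-2\lambda_1-O_P(\sqrt N)\}\,\|w\|_1 .
$$

The factor in braces is positive with probability tending to one, and then $w=0$. $\blacksquare$

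## Appendix 4: Proofs of Propositions 1 and 2

Both proofs use the primal–dual witness construction (Wainwright 2009). Suppose $J(b^*)=\{\theta\}$, and let $\check b$ minimize $F$ over the paths with $J(b)\subseteq\{\theta\}$. Since $b^*$ is such a path, (6) applies to $\check b$ and gives $\|\check b-b^*\|_2=O_P(e_N)$. In both examples $e_N\to0$, so $J(\check b)=\{\theta\}$ with probability tending to one.

The optimality of $\check b$ provides subgradients $\nu_k$ of $\|\cdot\|_1$ at $\check b(k)$, constant on each of the two pieces, with the following property. Put

$$
\lambda_1G_k=N(\hat H\check b-\hat h)(k)+\lambda_2\nu_k,\qquad z_k=G_1+\dots+G_{k-1}. \tag{7}
$$

Then $z_1=z_{n+1}=0$, and $z_\theta$ is a subgradient of $\|\cdot\|_1$ at $\check b(\theta)-\check b(\theta-1)$.

If $\|z_k\|_\infty\le1$ for all $k\ne\theta$, the identities $G_k+z_k-z_{k+1}=0$ say that $0\in\partial F(\check b)$. When $\hat H\succ0$ the minimizer is unique, so $\hat b=\check b$. To prove $P(\hat T=\{\theta\})\to1$, it therefore suffices to bound these $z_k$.

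*Proof of Proposition 1.* Here $H$ is block diagonal, with one $2\times2$ block $H_k$ for each time. Let $\eta_k=2/3$ for $k\le4$ and $\eta_k=1/3$ for $k\ge5$, and let $\mathbf 1=(1,1)'$. For $k$ in segment $s$, we have $\mathrm E[X_{ir}(k)X_{ir'}(k)]=\eta_k^2\langle a_r^s,a_{r'}^s\rangle/2$. The noise variance is $8/81$. Hence

$$
H_k\mathbf 1=\mu_k\mathbf 1,\qquad \mu_k=\eta_k^2\gamma_s^2+\tfrac8{81},\qquad h(k)=\tfrac12\eta_k^2\gamma_s\mathbf 1 .
$$

The values are as follows.

| $k$ | $1,2$ | $3,4$ | $5,6$ |
|---|---|---|---|
| $81\,\mu_k$ | $12$ | $24$ | $12$ |
| $81\,h(k)$ | $6\cdot\mathbf 1$ | $12\cdot\mathbf 1$ | $3\cdot\mathbf 1$ |
| $b^*(k)$ | $\mathbf 1/2$ | $\mathbf 1/2$ | $\mathbf 1/4$ |

Thus $\theta=5$. With probability tending to one, both coordinates of $\check b$ drop at $5$, so $z_5=-\mathbf 1$. This means $G_1+\dots+G_4=-\mathbf 1$ and $G_5+G_6=\mathbf 1$.

The path $u=N(\check b-b^*)/\lambda_1$ is $O_P(1)$ and constant on each piece. By (4) and (7), $G_k=H_ku(k)+o_P(1)$. Summing over each piece gives $u(1)\to-\tfrac{81}{72}\mathbf 1$ and $u(5)\to\tfrac{81}{24}\mathbf 1$ in probability. Consequently

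$$
(z_2,z_3,z_4,z_6)\to-\big(\tfrac16\mathbf 1,\ \tfrac13\mathbf 1,\ \tfrac23\mathbf 1,\ \tfrac12\mathbf 1\big)
$$

in probability. All these limits have sup norm below one. $\blacksquare$

*Proof of Proposition 2.* The expected loss has the form $R(b)=\sum_{k=1}^qR_0(b(k),b(k+q))$ with a single function $R_0$. So $b^*$ is constant on each segment. At $\rho=0$ its two values are nonzero and are supported on the row and the column of $j$, respectively. By continuity, $J(b^*)=\{q+1\}$ for small $\rho$.

Take $\theta=q+1$. By the same form of $R$, the path $H\check b-h$ is constant on each segment. By (4) and (7), the $G_k$ within a segment therefore differ by $O_P(\sqrt N)/\lambda_1=o_P(1)$. Thus $G_k=z_\theta/q+o_P(1)$ on the first segment and $G_k=-z_\theta/q+o_P(1)$ on the second. It follows that $\|z_k\|_\infty\le1-1/q+o_P(1)$ for $k\ne\theta$, which proves the first claim.

Now let $\rho>0$, and suppose that all cross-subspace entries of $b^*$ vanish. Drop the index $i$ and write $Z=Z_i(b^*)$. Let $r\ne j$ be any channel in the row of $j$. The equations $Hb^*=h$ include

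$$
\mathrm E\big[Y_r(1)\{Z(1)-\rho Z(\theta)\}\big]=0,\qquad \mathrm E\big[Y_r(\theta)\{Z(\theta)-\rho Z(1)\}\big]=0 .
$$

The residual $Z(\theta)$ involves only the column of $j$, so it is uncorrelated with both $Y_r(1)$ and $Y_r(\theta)$. The second equation then gives $0=\mathrm E[Y_r(\theta)Z(1)]=-\rho\sigma^2b_r^*(1)/n$. Hence $b^*(1)=0$.

The first equation now says that $\mathrm E[Y_r(1)Y_j(1)]=0$, whereas this expectation is $1/n$. So $b^*$ has a nonzero cross-subspace entry. By Lemma 1, so does $\hat b$ with probability tending to one. $\blacksquare$
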